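# When Greed Misses Sparsity: A Triply Exponential Worst-Case Gap Between Greedy and Randomized Coordinate Descent on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy coordinate descent (GCD), started at zero, on a convex function of $d$ variables that is $L$-smooth along each coordinate and has a minimizer $x^*$. The expected error of randomized coordinate descent after $t$ iterations is at most $d\cdot L\|x^*\|_1^2/t$. We ask what replaces the factor $d$ for GCD in the worst case. For least squares the answer is $2^{\Theta(d)}$. For general smooth convex functions it is triply exponential: its third iterated logarithm is $\Omega(d)$ and $O(d\log d)$. The lower bounds hold with solutions that have at most two nonzeros, for every way of breaking ties or shortening steps. They persist for strongly convex objectives with a sufficiently small 1-norm penalty. The examples are very ill conditioned, and the gap appears at very high accuracy.

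## 1 Introduction

Greedy coordinate descent pays for a search over all partial derivatives in order to need fewer iterations than randomized coordinate descent (RCD). Existing theory supports this trade. Under strong convexity the guarantee for GCD is never worse than that for RCD, and it can be $d$ times better (Nutini et al., 2015). Fang et al. (2020) showed that the guarantee improves further when the method starts at zero and the solution is sparse. They asked for an analysis without strong convexity, and identified control of the iterates as the obstacle.

The natural goal is a bound that depends on the size of the solution and on no condition number. RCD has such a bound. We show that GCD has one too, but that its constant is necessarily enormous. The iterates can travel far from a sparse solution that lies at unit distance from the starting point, and they then make very slow progress.

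The table gives the factor that multiplies $L\|x^*\|_1^2/t$ in the worst case. Here $c$ and $C$ are positive absolute constants and $d$ is large.

| Method and problem class | Factor |
|---|---|
| RCD, smooth convex (known) | at most $d$ |
| GCD, least squares | between $10^{-3}(4/3)^d$ and $2\cdot 36^d$ |
| GCD, smooth convex | between $\exp\exp\exp(cd)$ and $\exp\exp\exp(Cd\log d)$ |

The two lower bounds are our main contribution. The upper bounds show that the number of exponentials is correct in each case.

## 2 Related Work

### 2.1 Randomized and greedy coordinate descent

Nesterov (2012) established nonasymptotic rates for RCD, and we use the version of Lu and Xiao (2015). Dhillon et al. (2011) and Nutini et al. (2015) analyzed GCD in the 1-norm. Karimireddy et al. (2019) proved a dimension-free $O(1/t)$ rate whose constant involves the 1-norm diameter of the initial level set. That diameter can be arbitrarily large compared with $\|x^*\|_1$. For the cyclic rule, Sun and Ye (2021) found a gap of order $d^2$ relative to RCD.

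### 2.2 Matching pursuit and boosting

On least-squares problems with unit-norm columns, GCD is matching pursuit. DeVore and Temlyakov (1996) gave a dimension-free rate in terms of $\|x^*\|_1$. Livshitz and Temlyakov (2003) showed that such a rate must be slower than $1/t$ in the objective, and Klusowski and Siegel (2023) found the sharp exponent. Mukherjee et al. (2013) proved a related upper bound for AdaBoost.

The lower bounds for matching pursuit use a new coordinate at essentially every iteration. In dimension $d$, an example of that kind cannot produce a factor larger than order $d$, so it does not separate GCD from RCD. We are not aware of an earlier superpolynomial lower bound on this factor.

### 2.3 Geometry of descent paths

Manselli and Pucci (1991) bounded the length of Euclidean steepest-descent curves by a mean-width argument; see also Daniilidis et al. (2015) and Gupta et al. (2021). Those curves never move away from a minimizer, a property that GCD lacks. Our general upper bound borrows their idea of averaging over directions.

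Our constructions also draw on earlier ideas. Daniilidis et al. (2019) used helices to build long curves under angle constraints. Bolte and Pauwels (2022) built convex counterexamples from prescribed nested sets. The triangular pattern in our least-squares example resembles the growth example of Wilkinson (1961) for Gaussian elimination.

## 3 Problem statement

We minimize a function $f:\mathbb R^d\to\mathbb R$ under the following assumptions. A 1-norm penalty is added in Section 5.

- $f$ is convex and differentiable, and has a minimizer $x^*\ne0$. We write $f^*=f(x^*)$ and $R=\|x^*\|_1$.
- The positive constants $L_1,\dots,L_d$ are *valid*: $|\nabla_if(x+\alpha e_i)-\nabla_if(x)|\le L_i|\alpha|$ for all $x$ and $\alpha$. We write $L=\max_iL_i$.

**Selection rule 1** ($\theta$-GS rule)**.** *Given $\theta\in(0,1]$, select any coordinate $i$ with $|\nabla_if(x^t)|\ge\theta Q_t$, where $Q_t=\|\nabla f(x^t)\|_\infty$.*

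> **Algorithm 1** Greedy descent with possibly shortened steps
>
> Set $x^0=0$. For $t=0,1,2,\dots$
> 1. Select $i$ by the $\theta$-GS rule, and set $q_t=|\nabla_if(x^t)|$.
> 2. Choose a length $\ell_t\in[0,q_t/L_i]$.
> 3. Set $x^{t+1}=x^t-\ell_t\,\mathrm{sign}(\nabla_if(x^t))\,e_i$.

**Definition 1.** A *$\theta$-greedy run* is any sequence that Algorithm 1 can produce. A step is *full* if $\ell_t=q_t/L_i$. *GCD* is a 1-greedy run with full steps.

**Definition 2.** Let $\Gamma_d$ be the smallest number such that GCD satisfies
$$f(x^t)-f^*\le\Gamma_d\,\frac{LR^2}{t}\qquad(t\ge1)$$
for all $f$, $x^*$ and $L_i$ as above. Define $\Gamma_d^{\rm quad}$ in the same way for quadratic $f$.

### 3.1 The price of greedy selection

Let $F=f+g$ with $g$ convex and separable, and let $x^*$ minimize $F$. Lu and Xiao (2015, Theorem 1) show that proximal RCD with uniform sampling, started at zero, satisfies
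$$\mathbb E F(x^t)-F^*\le\frac d{d+t}\Big(\frac12\sum_iL_i(x_i^*)^2+F(0)-F^*\Big).\tag{1}$$
For $g=0$ the right side is at most $dLR^2/t$; see Section A. The corresponding factors for GCD are as follows.

**Theorem 2** (Worst-case factors)**.** *For $d\ge4$,*
$$10^{-3}(4/3)^d\le\Gamma_d^{\rm quad}\le2\cdot36^d.$$
*There are absolute constants $c,C>0$ such that, for all sufficiently large $d$,*
$$\exp\exp\exp(cd)\le\Gamma_d\le\exp\exp\exp(Cd\log d).$$

This follows from Theorems 3–6 by taking $\theta=1$ and the largest admissible $m$. All proofs are in the supplement.

## 4 Analysis

### 4.1 Geometric motivation

We begin with an informal picture. Suppose that $f$ is a sum of squared residuals with rapidly decreasing weights. GCD then removes the residuals one at a time, each by a short move in the 1-norm.

Such a move can increase the distance to the solution. For $0<\alpha<1$, the point of the line $s_1=\alpha s_0$ closest to $(1,0)$ in the 1-norm is $(1,\alpha)$, whose norm is $1+\alpha$. Repeating this with fresh coordinates gives exponential growth.

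With one-sided residuals, a constraint that has been satisfied stops affecting the gradient, so coordinates can be reused. We steer the direction of the iterate along nested helices. Each additional helix squares the length of this path, and the norm of the iterate grows exponentially in that length.

### 4.2 Least squares

**Theorem 3.** *Let $f$ be quadratic, with a Hessian of rank $n$. Every $\theta$-greedy run satisfies*
$$R+\sum_{t\ge0}\ell_t\le(2+4/\theta)^nR.$$
*In particular, GCD satisfies $f(x^t)-f^*\le2\cdot36^nLR^2/t$.*

**Theorem 4.** *Let $\theta\in(0,1]$, $m\ge1$ and $d\ge2m+2$. There are a positive definite quadratic $f$ and an integer $T\ge1$ with the following properties. The Hessian has unit diagonal, the minimizer has two nonzeros and $R=1$, and every $\theta$-greedy run satisfies*
$$f(x^T)-f^*\ge\frac{(1+\theta/3)^{2m}}{300\,T}.$$

With $L_i=1$, a full step is an exact coordinate minimization. Theorem 4 therefore covers classical Gauss–Southwell relaxation for positive definite linear systems, as well as matching pursuit.

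### 4.3 General smooth objectives

**Theorem 5.** *Let $m\ge2$ and $d\ge12002(4m+2)+2$. There are a squared hinge loss $f(x)=\frac12\sum_k(b_k-\langle a_k,x\rangle)_+^2$ and an integer $T\ge1$ with the following properties. The constants $L_i=3/2$ are valid, and a coordinate unit vector $x^*$ is a minimizer. Every 1-greedy run, with any valid constants, satisfies*
$$f(x^T)-f^*\ge\frac{2\exp(2^{2^m})}{T}.$$

**Theorem 6.** *There is an absolute constant $C$ such that, for $d\ge2$, both $\Gamma_d$ and the ratio $\sup_t\|x^t-x^*\|_1/R$ along GCD are at most $\exp\exp\exp(Cd\log d)$.*

Let $W$ be the working set, that is, the set of all coordinates ever selected. A run for $f$ is also a run for its restriction to the coordinates in $W\cup\operatorname{supp}(x^*)$. The upper bounds therefore hold with $d$ replaced by the size of this set, or by 2 if that is larger.

## 5 Regularization and the Δ-GS-s rule

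Fang et al. (2020) study objectives $F=f+\lambda\|\cdot\|_1$ with $f$ strongly convex. Coordinate $j$ has score $\min_{s\in\lambda\partial|x_j|}|\nabla_jf(x)+s|$. Their $\Delta$-GS-s rule favors the working set, but always selects a coordinate whose score is at least $\sqrt\Delta$ times the largest. The case $\Delta=1$ is the standard GS-s rule. The update is a proximal step of size $1/L_i$, optionally stopped at zero when the sign would change.

**Corollary 7.** *Take either the instance of Theorem 4 with $\theta=\sqrt\Delta$ and $L_i=1$, or the instance of Theorem 5 with $\Delta=1$ and $L_i=2$. Write its lower bound as $G/T$. For every sufficiently small $\lambda>0$ there is a strongly convex $f_\lambda$, for which these constants are valid, such that $F=f_\lambda+\lambda\|\cdot\|_1$ has the following properties.*

1. *Its unique minimizer is the same sparse vector $x^*$, and strict complementarity holds.*
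2. *Started at zero, the $\Delta$-GS-s method has $F(x^T)-F^*\ge G/(2T)$.*
3. *Started at zero, RCD has $\mathbb EF(x^t)-F^*\le G/(2T)$ once $t\ge4dT/G$.*

*In the first case $F$ is, up to a constant, a LASSO objective with unit-norm columns.*

Thus the separation occurs on single instances that satisfy all the assumptions of Fang et al. (2020). Their linear rates still hold there, but the strong convexity modulus is too small for those rates to be informative at iteration $T$.

## 6 Conclusions

A sparse solution of small norm does not by itself make greedy selection competitive with random selection. Measured against the size of the solution, the worst-case factor for GCD is exponential in the dimension for least squares and triply exponential for smooth convex losses.

These are worst-case statements at very high accuracy. The examples use widely separated scales, the penalty in Corollary 7 is tiny, and the loss in Theorem 5 has a very large number of terms. We have not optimized the constants. The base of the exponential for least squares and the gap between $d$ and $d\log d$ in Theorem 2 are not settled here.

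## References

Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195.

Daniilidis, A., David, G., Durand-Cartagena, E., and Lemenant, A. (2015). Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25.

Daniilidis, A., Deville, R., and Durand-Cartagena, E. (2019). Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.*, 182.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5.

Dhillon, I. S., Ravikumar, P., and Tewari, A. (2011). Nearest neighbor based greedy coordinate descent. In *Proceedings of NIPS*.

Fang, H., Fan, Z., Sun, Y., and Friedlander, M. P. (2020). Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. In *Proceedings of AISTATS*.

Gupta, C., Balakrishnan, S., and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, 22.

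Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. (2019). Efficient greedy coordinate descent for composite problems. In *Proceedings of AISTATS*.

Klusowski, J. M. and Siegel, J. W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Livshitz, E. D. and Temlyakov, V. N. (2003). Two lower estimates in greedy approximation. *Constr. Approx.*, 19.

Lu, Z. and Xiao, L. (2015). On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.*, 152.

Manselli, P. and Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38.

Mukherjee, I., Rudin, C., and Schapire, R. E. (2013). The rate of convergence of AdaBoost. *J. Mach. Learn. Res.*, 14.

Nesterov, Y. (2012). Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 22.

Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M. P., and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *Proceedings of ICML*.

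Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 185.

Wilkinson, J. H. (1961). Error analysis of direct methods of matrix inversion. *J. ACM*, 8.

# Supplement

## A Preliminaries

Coordinate smoothness and $\ell_t\le q_t/L_i$ give, for every run,
$$f(x^t)-f(x^{t+1})\ge q_t\ell_t-\tfrac12L_i\ell_t^2\ge\tfrac12q_t\ell_t\ge\tfrac12L_i\ell_t^2.\tag{2}$$
The origin is a convex combination of the points $x^*-R\,\mathrm{sign}(x_i^*)e_i$, and $f\le f^*+LR^2/2$ at each of them. Hence
$$f(0)-f^*\le LR^2/2.\tag{3}$$
Together with (1), this gives the bound $dLR^2/t$ for RCD.

**Lemma 8** (Standard)**.** *If GCD satisfies $\|x^t-x^*\|_1\le B$ for all $t$, then $f(x^t)-f^*\le2LB^2/t$.*

*Proof.* Let $G_t=f(x^t)-f^*$. Convexity gives $G_t\le Q_tB$, so (2) gives $G_{t+1}\le G_t-G_t^2/(2LB^2)$. Thus $1/G_t$ increases by at least $1/(2LB^2)$ per step. ∎

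The next lemma turns distance into slow convergence.

**Lemma 9.** *Suppose that $L_i\ge1/4$ for all $i$, and that $f\ge\frac\varepsilon2(u_+)^2$, where $u$ is 1-Lipschitz in the 1-norm and $0<\varepsilon\le1/250$. Let $T=\lfloor1/(32\varepsilon)\rfloor$. If a run has an iterate $x^\tau$ with $u(x^\tau)=U>0$ and $f(x^\tau)\le\varepsilon U^2$, then $Tf(x^T)\ge U^2/296$.*

*Proof.* By (2), $\sum_{t\ge\tau}\ell_t^2\le8\varepsilon U^2$. By Cauchy–Schwarz, the $T$ steps after time $\tau$ have total length at most $U/2$. Therefore $f(x^T)\ge f(x^{\tau+T})\ge\varepsilon U^2/8$. Finally, $T\ge1/(37\varepsilon)$. ∎

The time $T$ in Lemma 9 does not depend on the run, and the conclusion concerns only $x^T$. When proving the lower bounds we may therefore assume that all steps after time $T$ are full. Then $Q_t\to0$ by (2).

It also suffices to treat the smallest stated dimension. Extra variables can be added as terms $x_j^2/2$ in Theorem 4, or left out of $f$ in Theorem 5, and they never move.

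## B Proof of Theorem 3

Let $H$ be the Hessian and put $y^t=H^{1/2}(x^t-x^*)$, so that $f(x^t)-f^*=\frac12\|y^t\|_2^2$. Let $b_t=R+\sum_{s<t}\ell_s$, which bounds $\|x^t-x^*\|_1$. For all $s$ and $t$,
$$|\langle y^s,y^t\rangle|=|\langle x^s-x^*,\nabla f(x^t)\rangle|\le b_sQ_t.\tag{4}$$
If $\ell_t>0$, then $y^t\ne0$ and (2) gives
$$\theta\,\ell_t\,Q_t/\|y^t\|_2\le2\big(\|y^t\|_2-\|y^{t+1}\|_2\big).\tag{5}$$

Set $\Lambda=2+4/\theta$ and $B_j=\Lambda^jR$, and suppose that $\lim_tb_t>B_n$. We choose times $0=t_0\le t_1\le\dots\le t_n$ with $b_{t_j}\le B_j$ and $y^{t_j}\ne0$.

Given $t_j$, the steps $t\ge t_j$ with $b_t\le B_{j+1}$ have total length greater than $(\Lambda-1)B_j$. Summing (5) over them shows that one of these times, $t_{j+1}$, has positive step length and satisfies
$$\frac{Q_{t_{j+1}}}{\|y^{t_{j+1}}\|_2}\le\frac{2\|y^{t_j}\|_2}{\theta(\Lambda-1)B_j}.$$
Since $\|y^t\|_2$ is nonincreasing, (4) gives, for $i\le j$,
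$$\frac{|\langle y^{t_i},y^{t_{j+1}}\rangle|}{\|y^{t_i}\|_2\,\|y^{t_{j+1}}\|_2}\le\frac{2\Lambda^{i-j}}{\theta(\Lambda-1)}.$$

Consider the Gram matrix of the $n+1$ normalized vectors $y^{t_j}$. The absolute values of the off-diagonal entries in each row sum to at most $4\Lambda/(\theta(\Lambda-1)^2)<1$. The vectors are therefore linearly independent. They lie in the range of $H^{1/2}$, which has dimension $n$, a contradiction.

The rate follows from Lemma 8 with $B=6^nR$. ∎

## C Proof of Theorem 4

**The instance.** Let $\alpha=\theta/3$ and $x^*=-\frac12(e_1+e_2)$. Write
$$x-x^*=(a_0,b_0,\dots,a_m,b_m),\qquad s_j=a_j+b_j,\qquad s_{m+1}=0.$$
At $x=0$ we have $s_0=1$, and $a_j=b_j$ for all $j$. Define $r_k=\alpha(s_0+\dots+s_{k-1})-s_k$ and
$$f=\frac12\sum_{j=0}^m\kappa_j(a_j-b_j)^2+\frac12\sum_{k=1}^{m+1}\rho^kr_k^2.$$
Here $\rho>0$ is small, and $\kappa_j=1-O(\rho)$ is chosen to make both diagonal Hessian entries of pair $j$ equal to 1.

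The partial sums $S_k=s_0+\dots+s_k$ satisfy
$$S_k=(1+\alpha)S_{k-1}-r_k\quad(1\le k\le m),\qquad r_{m+1}=\alpha S_m.\tag{6}$$
Thus $f$ vanishes only at $x^*$, and it is positive definite.

Below, $\rho\to0$, and all constants depend only on $m$ and $\theta$. By Theorem 3 the iterates are bounded uniformly in $\rho$, so $p_k:=\rho^kr_k=O(\rho^k)$. With $p_0=0$, the two partial derivatives in pair $j$ are
$$g_j\pm\kappa_j(a_j-b_j),\qquad g_j=-p_j+\alpha\sum_{k>j}p_k.$$
In particular, $|g_j|\le Q_t$ at $x^t$.

**Auxiliary functions.** For $1\le k\le m+1$, let
$$\varphi_k=\frac12\sum_{j\ne k}\kappa_j(a_j-b_j)^2+\frac12\sum_{1\le j<k}\rho^jr_j^2.$$
This function does not depend on pair $k$. Its partial derivatives determine $a_j-b_j$ for $j\ne k$. They also determine $-p_j+\alpha\sum_{j<i<k}p_i$ for $1\le j<k$. Back substitution shows that these differences and $p_1,\dots,p_{k-1}$ are all $O(\|\nabla\varphi_k\|_\infty)$. Hence
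$$\varphi_k\le C\rho^{1-k}\|\nabla\varphi_k\|_\infty^2.\tag{7}$$

**The support coordinates barely move.** Let $\tau_k$ be the first time at which $Q_t\le\rho^{k+2/3}$. We have $\tau_0=0$ because $Q_0=O(\rho)$.

Fix $1\le k\le m$ and $\tau_{k-1}\le t<\tau_k$. Then $\sum_{j>k}|p_j|=o(Q_t)$, and so $|p_k|\le(1+o(1))Q_t$. For every coordinate $i$ outside pair $k$ it follows that
$$|\nabla_i(f-\varphi_k)|\le(\alpha+o(1))Q_t\le0.4\,q_t.$$
In particular, $\|\nabla\varphi_k\|_\infty\le2Q_t$.

A step inside pair $k$ leaves $\varphi_k$ unchanged. Along a step outside pair $k$, the function $\varphi_k$ has initial slope at most $-0.6q_t$ and second derivative at most 1. Since $\ell_t\le q_t$, it decreases by at least $0.1q_t\ell_t$. Inequality (7) gives $q_t\ge c\rho^{(k-1)/2}\sqrt{\varphi_k(x^t)}$, so for such a step
$$\ell_t\le C\rho^{(1-k)/2}\Big(\sqrt{\varphi_k(x^t)}-\sqrt{\varphi_k(x^{t+1})}\Big).$$
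Sum this over the interval and use (7) at time $\tau_{k-1}$. The total movement outside pair $k$ is at most $C\rho^{1-k}Q_{\tau_{k-1}}=O(\rho^{2/3})$.

Pair 0 lies outside pair $k$ for every $k\ge1$. Therefore $s_0=1+o(1)$ at time $\tau_m$.

**Conclusion.** At time $\tau_m$ we have $\|\nabla\varphi_{m+1}\|_\infty=O(\rho^{m+2/3})$, so (7) gives $\varphi_{m+1}=O(\rho^{m+4/3})$. Hence $r_1,\dots,r_m=o(1)$, and (6) gives
$$U:=S_m=(1+\alpha)^m+o(1).$$
Put $\varepsilon=\alpha^2\rho^{m+1}$. Then $f=\varphi_{m+1}+\frac\varepsilon2S_m^2$, so $f(x^{\tau_m})\le\varepsilon U^2$ for small $\rho$. Lemma 9 with $u=S_m$ completes the proof. ∎

## D Proof of Theorem 5

We first build a long increasing chain of vectors. We then turn it into a path that obeys the greedy rule, and finally construct a loss whose runs follow that path. Inequalities between vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

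### D.1 A long chain

**Lemma 10.** *Let $c=1/2000$ and $D=4m+2$. There are $h\in(0,1/10]$, vectors $0<X_0\le\dots\le X_M$, and vectors $\nu_0,\dots,\nu_M$ in $\mathbb R^D$ such that*
$$\|X_n\|_1=(1+h)^n\|X_0\|_1,\qquad(1+h)^M\ge\exp(2^{2^m}),$$
$$\|\nu_n\|_\infty\le\tfrac12,\qquad\langle\nu_n,X_n\rangle=0,\qquad\langle\nu_n,X_{n'}\rangle\ge ch\|X_{n'}\|_1\quad(n'>n).$$

*Proof.* Set $v_j=2^{-j}$, $z_j=2^{-j-3}\,2^{-2^{j-1}}$ and $\beta_j=2z_j/v_j$. Then $z_1=1/32$, $\beta_j\le1/8$ and $z_{j+1}=v_j\beta_j^2$. For frequencies $\omega_j>0$, define
$$\phi_j(\tau)=\frac{v_j}{\omega_j}\big(1-\cos\omega_j\tau+\beta_j\sin\omega_j\tau\big),\qquad\psi_j(\tau)=\sum_{i=1}^j\phi_i(\tau)+z_{j+1}\tau.$$

We choose the frequencies in turn so that $\psi_j(\tau)\ge\min(\tau,1)/32$ for all $\tau\ge0$. This holds for $j=0$. For the inductive step there are two ranges.

- If $\omega_j\tau\le1$, then $\phi_j(\tau)\ge v_j\beta_j\tau/2=z_j\tau$. Hence $\psi_j(\tau)\ge\psi_{j-1}(\tau)$.
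- If $\omega_j\tau\ge1$, the inequality $1-\cos s+\beta\sin s\ge-\beta^2/2$ gives $\phi_j(\tau)+z_{j+1}\tau\ge z_{j+1}/(2\omega_j)$. The sum $\sum_{i<j}\phi_i$ is bounded, so any sufficiently small $\omega_j$ works.

Let $\omega=\min(1,\omega_1,\dots,\omega_m)$ and $\psi(\tau)=\omega\psi_m(\tau/\omega)$. This function has the same form as $\psi_m$, with new frequencies $\omega_j\ge1$. It satisfies $\psi(\tau)\ge\min(\tau,\omega)/32$.

Write $z=z_{m+1}$. For $0\le\tau\le1/z$, let $Y(\tau)\in\mathbb R^D$ have the entries
$$v_j\Big(2\pm\frac{\cos\omega_j\tau}{\omega_j}\Big),\qquad v_j\Big(2\pm\frac{\sin\omega_j\tau}{\omega_j}\Big)\quad(1\le j\le m),\qquad2\pm z\tau.$$
The entries are positive, and their sum is a constant $S\le12$. Each is at least the absolute value of its derivative, so $e^\tau Y(\tau)$ is nondecreasing.

Fix $\tau$. As a function of $\sigma$, the quantity $\psi(\sigma-\tau)$ is a constant plus a linear combination of $(v_j/\omega_j)\cos\omega_j\sigma$, $(v_j/\omega_j)\sin\omega_j\sigma$ and $z\sigma$. The coefficients have absolute value at most 2, and each of these functions is half the difference of two entries of $Y(\sigma)$. Since $\psi(0)=0$, there is a vector $\xi$ with $\|\xi\|_\infty\le1$ and
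$$\psi(\sigma-\tau)=\langle\xi,Y(\sigma)-Y(\tau)\rangle.$$
Put $\nu(\tau)=\frac14\big(\xi-S^{-1}\langle\xi,Y(\tau)\rangle\mathbf 1\big)$. Then $\|\nu(\tau)\|_\infty\le\frac12$ and $\langle\nu(\tau),Y(\sigma)\rangle=\psi(\sigma-\tau)/4$.

Take $h=\min(\omega,1/10)$, $\bar h=\log(1+h)$ and $M=\lceil2^{2^m}/\bar h\rceil$, so that $M\bar h\le1/z$. Set $X_n=e^{n\bar h}Y(n\bar h)$ and $\nu_n=\nu(n\bar h)$. For $n'>n$,
$$\frac{\langle\nu_n,X_{n'}\rangle}{\|X_{n'}\|_1}\ge\frac{\bar h}{128S}\ge\frac{h}{1.1\cdot1536}\ge ch.\qquad∎$$

### D.2 A greedy path

**Lemma 11.** *Let $K=2+6/c=12002$. In dimension $KD+2$ there are a coordinate unit vector $x^*$, points $y_0=0$ and $y_k=y_{k-1}+\eta_ke_{i_k}$ with $\eta_k>0$, and vectors $w_k$, for $1\le k\le N$, such that*

- *(a) entry $i_k$ of $w_k$ equals 1, and all other entries lie in $(-1,1)$;*
- *(b) $\langle w_k,y_s-y_k\rangle>0$ for $s>k$;*
- *(c) $\langle w_k,x^*-y_k\rangle\ge0$;*
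- *(d) $w_1\ge\frac12\mathbf 1$ and $\eta_N\ge\frac18\exp(2^{2^m})$.*

*Proof.* Use $K$ blocks of $D$ coordinates and two further coordinates, with unit vectors $x^*$ and $e_\dagger$. The *mass* of a block is the sum of its entries. Scale the chain of Lemma 10 so that $\|X_0\|_1=1/(4K)$. The path has three phases. It never decreases a coordinate and never moves along $x^*$.

**Phase I.** Raise every block to $X_0$, one coordinate at a time, and take $w_k=\frac12(\mathbf 1+e_{i_k})$. Properties (a) and (b) are immediate. Property (c) holds because $\|y_k\|_1\le1/4$.

**Phase II.** For $n=0,\dots,M-1$, visit the blocks in order and raise each from $X_n$ to $X_{n+1}$, one coordinate at a time. Omit moves of length zero.

Consider a step $k$ in round $n$, and put $\mu=\|X_n\|_1$. Call the block being updated and its cyclic successor *special*, and call the other blocks *ordinary*. Let $a$ be the total special mass of $y_k$ divided by its total ordinary mass. All block masses lie in $[\mu,(1+h)\mu]$, so
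$$a\le2(1+h)/(K-2)\le c.$$

Define a vector $w$ as follows. On the special blocks it equals $\mathbf 1$. On an ordinary block that holds $X_{n'}$ in $y_k$, it equals $\nu_{n'}-a\mathbf 1$. Its entries along $x^*$ and $e_\dagger$ are $1/2$ and $0$. Then $\|w\|_\infty=1$, entry $i_k$ equals 1, and $\langle w,y_k\rangle=0$.

We claim that $\langle w,y_s\rangle\ge0$ for all $s>k$. There are three cases.

1. *No ordinary block has changed since step $k$.* Only entries with nonnegative weight have increased.

2. *Some ordinary block has changed, but not all have completed an update.* The successor block has completed an update, which adds at least $h\mu$. Each completed ordinary update adds at least $ch\|X_{n'+1}\|_1-ah\|X_{n'}\|_1\ge0$. At most one update is incomplete, and it subtracts at most $(\frac12+a)h(1+h)\mu\le h\mu$.

3. *Every ordinary block has completed an update.* Let $\mu'$ be the block mass at the start of the latest round, so that all block masses of $y_s$ lie in $[\mu',(1+h)\mu']$. The multiples of $\mathbf 1$ in $w$ contribute at least
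$$2\mu'-a(K-2)(1+h)\mu'\ge2\mu'\big(1-(1+h)^2\big)\ge-5h\mu'.$$
Allowing for one incomplete update, the vectors $\nu_{n'}$ contribute at least $(K-2)ch\mu'-\frac12h\mu'=5.5h\mu'$.

This proves the claim. Now set
$$w_k=(1-\delta)w+\tfrac\delta2(\mathbf 1+e_{i_k}),\qquad\text{where }0<\delta<1\text{ and }\delta\|y_k\|_1\le\tfrac12.$$
Property (a) is immediate. Property (b) holds because $\langle w_k,y_s-y_k\rangle\ge\frac\delta2\|y_s-y_k\|_1$. Property (c) holds because $\langle w_k,x^*\rangle=\frac12\ge\langle w_k,y_k\rangle$.

**Phase III.** Take one last step along $e_\dagger$, of length $\eta_N=\frac12\|y_{N-1}\|_1=\frac18(1+h)^M$. Let $w_N$ equal 1 along $e_\dagger$, equal $-\frac12$ on every block coordinate, and equal 0 along $x^*$. Then $\langle w_N,y_N\rangle=0=\langle w_N,x^*\rangle$, and (a)–(d) hold. ∎

### D.3 The loss

Let $u_k(x)=\langle w_k,y_k-x\rangle$. For $0<\rho\le1/3$, define
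$$f(x)=\frac12\sum_{k=1}^N\rho^{k-1}\big(u_k(x)_+\big)^2.$$
By (c), $f(x^*)=0=f^*$. By (a), the constants $L_i=3/2$ are valid. The first term is active near the origin and the others are convex, so any valid constants satisfy $L_i\ge(w_1)_i^2$. In particular, $L_i\ge1/4$ for all $i$, and $L_{i_1}\ge1$.

Let $\rho\to0$ with the path fixed, and write $\sigma=\rho^{2/3}$. All estimates below are uniform over runs.

**Claim.** *For each $1\le k\le N-1$ there is a time $\tau_k$ with $x^{\tau_k}=y_k+O(\sigma)$ and $u_k(x^{\tau_k})\le\sigma$.*

We use induction on $k$, starting from $\tau_0=0$. Write $e=e_{i_k}$. By (b), there is a fixed bounded neighborhood $V$ of the segment $[y_{k-1},y_k]$ on which $u_j<0$ for all $j\le k-2$. At a point of $V$ with $u_k>\sigma$,
$$-\nabla f=\rho^{k-2}(u_{k-1})_+\,w_{k-1}+\rho^{k-1}u_k\,\tilde w,\qquad\tilde w=w_k+O(\rho^{1/3}).\tag{8}$$
The first term is absent when $k=1$.

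By (a), $e$ is the unique maximizer of $\langle\tilde w,\cdot\rangle$ among the signed coordinate vectors. The selected direction $v$ maximizes $\langle-\nabla f,\cdot\rangle$ among them. Consider the steps from time $\tau_{k-1}$ onward, for as long as the iterate lies in $V$ and $u_k>\sigma$.

*The case $k=1$.* Every such step has $v=e$ and length at most $u_1+O(\rho)$. It therefore leaves $u_1\ge-O(\rho)$.

*The case $k\ge2$.* By (b), $\beta:=\langle w_{k-1},e\rangle>0$. Equation (8) shows that $v\ne e$ is possible only if $u_{k-1}>0$ and $\langle w_{k-1},v\rangle>\beta$. Hence every step decreases $u_{k-1}$ by at least $\beta\ell_t$. So $u_{k-1}\le\sigma$ throughout, and each step has length at most $4Q_t=O(\sigma)$. The steps with $v\ne e$ occur only while $u_{k-1}>0$, so their total length is $O(\sigma)$.

In both cases, each new iterate has the form $y_{k-1}+se+O(\sigma)$ with $s\ge0$, and it satisfies $u_k\ge-O(\sigma)$. Since $u_k=\eta_k-s+O(\sigma)$, the iterate is within $O(\sigma)$ of the segment and remains in $V$.

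Moreover, (8) gives $Q_t\ge\langle-\nabla f,e\rangle\ge\rho^{k-1}\sigma/2$ during these steps, whereas $Q_t\to0$. There is therefore a first time $\tau_k\ge\tau_{k-1}$ with $u_k\le\sigma$. At that time $s=\eta_k+O(\sigma)$, which proves the claim.

**Conclusion.** At time $\tau_{N-1}$ we have $u_j<0$ for $j\le N-2$, $u_{N-1}\le\sigma$, and $U:=u_N=\eta_N+o(1)$. With $\varepsilon=\rho^{N-1}$,
$$f(x^{\tau_{N-1}})\le\tfrac\varepsilon2\big(\rho^{1/3}+U^2\big)\le\varepsilon U^2.$$
Apply Lemma 9 with $u=u_N$. For small $\rho$ and $m\ge2$,
$$Tf(x^T)\ge\frac{\eta_N^2}{300}\ge\frac{\exp(2\cdot2^{2^m})}{19200}\ge2\exp(2^{2^m}).\qquad∎$$

## E Proof of Theorem 6

Norms in this section are Euclidean. For $c\in(0,1]$, define
$$\gamma_0=c/2,\qquad\gamma_k=\frac{\gamma_{k-1}^{\,2k+1}}{48(64k)^k}.$$

**Lemma 12.** *Let $x^0,\dots,x^T\in\mathbb R^d$ with $T\ge1$, and let $\ell_t=\|x^{t+1}-x^t\|$. Let $n_0,\dots,n_{T-1}$ lie in the unit ball of a $k$-dimensional subspace, and put $A_t(x)=\langle n_t,x-x^t\rangle+c\ell_t$. Suppose that*
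$$A_t(x^s)\le\gamma_k(\ell_t+\dots+\ell_{s-1})\qquad(t<s\le T).\tag{9}$$
*Then $\max_{r,t<T}A_t(x^r)\ge\gamma_k\ell$, where $\ell=\sum_{t<T}\ell_t$.*

*Proof.* We use induction on $k$. For $k=0$, condition (9) with $s=t+1$ forces $\ell=0$, and the statement is trivial. Let $k\ge1$, assume $\ell>0$, and write $\gamma=\gamma_{k-1}$. For an interval $J$ of indices, put
$$\ell(J)=\sum_{t\in J}\ell_t,\qquad E(J)=\max_{r,t\in J}A_t(x^r).$$

*Partition.* Starting from the left, repeatedly cut off the shortest interval $J$ with $E(J)<\frac\gamma2\ell(J)$, and call it a *piece*. A single index is never a piece, because $A_t(x^t)=c\ell_t$. By minimality, neither $J$ without its last index nor that last index alone satisfies the defining inequality. One of them carries at least half of $\ell(J)$, so $E(J)\ge\frac\gamma4\ell(J)$.

If the indices left over have length at least $\ell/2$, their value of $E$ is at least $\gamma\ell/4$, and we are done. Assume therefore that the pieces have total length at least $\ell/2$.

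*The normals of a piece span a large simplex.* Suppose that all $n_t$ with $t\in J$ lay within $\gamma/2$ of a $(k-1)$-dimensional subspace. Projecting them onto it changes $A_t(x^r)$ by at most $\frac\gamma2\|x^r-x^t\|$, so (9) would hold with $\gamma$ in place of $\gamma_k$. The inductive hypothesis would then give $E(J)\ge\frac\gamma2\ell(J)$, which is false.

We can therefore choose $k$ of these normals in turn, each at distance greater than $\gamma/2$ from the span of the previous ones. Hence the convex hull of $0$ and the normals of $J$ has $k$-dimensional volume at least $(\gamma/2)^k/k!\ge(\gamma/(2k))^k$.

*Averaging.* Choose $r,t\in J$ that attain $E(J)$. Consider the affine functions
$$B=\big(1-\tfrac\gamma{16}\big)A_t+\tfrac\gamma{16}A',\qquad A'\in\operatorname{conv}\big(\{0\}\cup\{A_s:s\in J\}\big).$$
Since $A'(x^r)\ge-\ell(J)$, each satisfies $B(x^r)\ge\frac\gamma8\ell(J)$. The unit ball of the subspace has volume at most $2^k$, so the gradients of these functions fill at least a fraction $p=(\gamma^2/(64k))^k$ of it.

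Averaging over the ball, we find a single vector that is such a gradient for pieces $J_1<\dots<J_N$ of total length at least $p\ell/2$. Let $B_i$ and $r_i$ be the corresponding functions and indices.

*Telescoping.* The functions $B_i$ have the same gradient, so
$$B_N(x^{r_1})=\sum_{i=1}^NB_i(x^{r_i})-\sum_{i=1}^{N-1}B_i(x^{r_{i+1}}).$$
The first sum is at least $\gamma p\ell/16=3\gamma_k\ell$. By (9), $B_i(x^{r_{i+1}})$ is at most $\gamma_k$ times the path length from the start of $J_i$ to $r_{i+1}$. These stretches cover each step at most twice, so the second sum is at most $2\gamma_k\ell$.

Thus $B_N(x^{r_1})\ge\gamma_k\ell$. Since $B_N$ is a convex combination of $0$ and the functions $A_t$, the lemma follows. ∎

**Application to GCD.** Take $c=1/(2\sqrt d)$ and $n_t=\nabla f(x^t)/\|\nabla f(x^t)\|$, with $n_t=0$ if the gradient vanishes. Convexity and (2) give $A_t(y)\le0$ whenever $f(y)\le f(x^{t+1})$. This applies to all later iterates and to $x^*$.

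In particular, $c\ell_t\le\|x^t-x^*\|$. One step therefore multiplies the distance to $x^*$ by at most $\Lambda/2$, where $\Lambda=2(1+1/c)$.

Let $R_j=\Lambda^jR$, and let $\tau_j$ be the first time the distance exceeds $R_j$. At that time the distance is at most $R_{j+1}/2$. If $\tau_{j+1}$ is finite, the path from $\tau_j$ to $\tau_{j+1}$ has length at least $R_{j+1}/2$. Lemma 12 then gives $r_j,t_j\in[\tau_j,\tau_{j+1})$ with
$$A_{t_j}(x^{r_j})\ge\gamma_dR_{j+1}/2.$$

The point $P_j=(x^{r_j}-x^*)/R_{j+1}$ lies in the unit ball. For $j'>j$, the point $x^*+R_{j+1}P_{j'}$ lies on the segment from $x^*$ to $x^{r_{j'}}$, where $A_{t_j}\le0$. Since $A_{t_j}$ is 1-Lipschitz, $\|P_j-P_{j'}\|\ge\gamma_d/2$.

By comparing volumes, there are at most $Z=(1+4/\gamma_d)^d$ such points. Hence
$$\sup_t\|x^t-x^*\|_1\le\sqrt d\,\Lambda^{Z+1}R.$$
The recursion for $\gamma_k$ gives $\log(1/\gamma_d)\le\exp(O(d\log d))$. This proves the bound on the iterates, and Lemma 8 gives the bound on $\Gamma_d$. ∎

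## F Proof of Corollary 7

Let $\mu=0$ for the quadratic instance and $\mu=\lambda\le1/2$ for the hinge instance. Put
$$f_\lambda(x)=f(x)+\tfrac\mu2\|x-x^*\|_2^2-\lambda\langle\mathrm{sign}(x^*),x\rangle.$$
This function is strongly convex, and the stated constants are valid. In the first case it is a positive definite quadratic with unit diagonal, so it is a least-squares loss with unit-norm columns, up to a constant.

We have $\nabla f_\lambda(x^*)=-\lambda\,\mathrm{sign}(x^*)$, which proves part 1. Also $F^*=0$ and $F\ge f$. Applying (3) to $f+\frac\mu2\|\cdot-x^*\|_2^2$ gives $F(0)\le L/2$. The bound (1) is therefore at most $dL/t\le2d/t$, which proves part 3.

Suppose that part 2 fails along a sequence $\lambda\to0$. A proximal step, whether or not it is stopped at zero, moves against the minimal subgradient in the selected coordinate. Its length is at most the score divided by $L_i$. On bounded sets, that subgradient differs from $\nabla_if$ by $O(\lambda)$.

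The first $T$ iterates are therefore uniformly bounded. Pass to a subsequence along which the selected coordinates are fixed and these iterates converge. The limit is the beginning of a $\sqrt\Delta$-greedy run for $f$, and it satisfies $f(x^T)\le G/(2T)$. This contradicts Theorem 4 or Theorem 5. ∎
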